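# Federated Prototype Learning without an Error Floor: Tight Stochastic Rates for Every Client

Claude

*Autonomous unpublished manuscript*

## Abstract

FedProto lets clients with different models learn together by exchanging class prototypes. Its convergence theorem gives each client a squared gradient norm below $\epsilon$ only when the prototype weight satisfies $\lambda=O(\epsilon)$. We remove this restriction for the squared prototype loss. At any fixed $\lambda$, every client of unmodified FedProto converges, with no assumption of bounded gradients. With $m$ equal clients, a fixed round length and $K$ stochastic steps, the worst-case rate is $\Theta(\min\{mK^{-1/2},K^{-1/4}\})$. We then add a local stopping test. The resulting method needs $O(\min\{q^{-1}\epsilon^{-2},\epsilon^{-5/2}\})$ stochastic gradients per client and $O(1/\epsilon)$ rounds, where $q$ is the smallest data share. Both counts are optimal up to constants among all randomized algorithms.

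## 1 Introduction

Federated learning trains models on data that remain with their owners. When clients use different architectures, their parameters cannot be averaged. FedProto (Tan et al. 2022) instead averages the mean embedding of each class, called its prototype. Each client adds to its loss a penalty of weight $\lambda$ on the distance to the global prototypes.

Tan et al. prove that every client reaches an average squared gradient norm below $\epsilon$ if $\lambda<\epsilon/(L_2G)$. Here $L_2$ is the Lipschitz constant of the embedding and $G$ bounds the gradients. At a fixed weight, such as the values $0.1$ and $1$ in their experiments, the guarantee stops at the floor $\lambda L_2G$.

The obstacle is that aggregation lowers the weighted sum of the losses but can repeatedly raise the loss of an individual client. Gradient noise adds to the difficulty, because the noise of some clients can keep others moving indefinitely. In this paper, we determine the cost of both effects. Our contributions are as follows.

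- We prove that every client of FedProto converges for every $\lambda$. For bounded prototypes, the rate is independent of the number of clients.
- We show that this rate is tight for FedProto, including its dependence on the noise.
- We give an early-stopping variant that reduces the worst-case cost from $\epsilon^{-4}$ to $\epsilon^{-5/2}$ stochastic gradients per client and uses $O(1/\epsilon)$ rounds. It needs only bounded variance and loses no logarithmic factor.
- We prove matching lower bounds on gradients and rounds for all randomized algorithms, with unrestricted messages.

## 2 Related Work

### 2.1 Convergence of Prototype Learning

Several later analyses keep a restriction like that of Tan et al. DFPL (2025) requires the same bound on $\lambda$. The bound for FedHPro (Wang et al. 2026) applies when $\epsilon$ exceeds a constant proportional to the gradient bound. FedNH (Dai et al. 2023) reaches any accuracy by slowing the prototype update according to $\epsilon$.

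Tan et al. describe their method as alternating minimization. FedFM (Ye et al. 2023) turns this idea into a rate for a single shared model, by showing that averaging class features lowers the global objective. The first half of our Lemma 1 is the same observation. Analyses of personalized models through a joint objective (Wu et al. 2021; Pillutla et al. 2022) control an aggregate over clients. Extracting one client from a weighted average loses the inverse of its weight.

### 2.2 Complexity of Non-Convex Optimization

For one machine, SGD needs $O(\epsilon^{-2})$ stochastic gradients (Ghadimi and Lan 2013), and this is optimal (Arjevani et al. 2023). Hanzely et al. (2020) give tight bounds for convex personalized learning with a penalty on parameters.

Our lower bounds borrow chain functions and soft projections from Carmon et al. (2020), and Bernoulli masking from Arjevani et al. (2023). Splitting a chain between machines goes back to Arjevani and Shamir (2015). Raising a loss through noise in fresh coordinates follows Drori and Shamir (2020). Our new ingredient lets one client force another to solve many hard problems in succession, although the second client has bounded prototypes and starts at a global minimum.

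On the algorithmic side, random round lengths appear in Hanzely and Richtárik (2020), and stopping SGD by a gradient test is studied by Flynn et al. (2020).

## 3 Problem Setting

### 3.1 Prototype-Based Aggregation Setting

Client $i\in\{1,\dots,m\}$ holds a share $q_i>0$ of the data, and a fraction $p_{ij}$ of its data has class $j$. Put

$$q=\min_i q_i,\qquad \pi_j=\sum_i q_ip_{ij},\qquad \kappa=\max_{i,j}p_{ij}/\pi_j .$$

The label skew $\kappa$ is at most the number of classes when the pooled data are balanced. It equals $1$ in the single-prototype model in which Tan et al. write their proofs.

Client $i$ has parameters $\omega_i$, in a space of its own, and local prototypes $h_{ij}(\omega_i)$. The aggregated prototypes and the local losses are

$$\bar C^{(j)}(\omega)=\sum_i\frac{q_ip_{ij}}{\pi_j}h_{ij}(\omega_i),\qquad 
\mathcal L_i(\omega_i;C)=u_i(\omega_i)+\lambda\sum_jp_{ij}\|h_{ij}(\omega_i)-C^{(j)}\|^2. \tag{1}$$

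This is the model defined in the convergence appendix of Tan et al., with classes made explicit. Indeed, averaging their per-sample loss $\mathcal L_S+\lambda\|f_i(x)-C^{(y)}\|^2$ gives (1), where $u_i$ is the supervised loss plus $\lambda$ times the within-class variance of the embedding $f_i$. Their Lemma 2 computes with the unsquared norm, which we treat in Section 5.1. Gradients of $\mathcal L_i$ are always taken in $\omega_i$.

### 3.2 Oracle Setting

An instance is any collection of weights and functions $u_i,h_{ij}$ satisfying the assumptions of Section 4.3. In the lower bound for general algorithms, a *query* by client $i$ returns its exact prototypes, their Jacobians, and a stochastic gradient of $u_i$, at any chosen point. This supplies a stochastic gradient of $\mathcal L_i(\cdot;C)$ for every $C$. In a *round*, the clients make adaptive queries separately and then exchange arbitrary messages.

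## 4 Methodology

### 4.1 Optimization Objective

In round $t=0,\dots,T-1$ of FedProto, the server broadcasts $C_t=\bar C(\omega_t)$. Each client takes $E$ SGD steps of size $\eta$ on $\mathcal L_i(\cdot;C_t)$, through iterates $\omega_{i,t,e}$, and arrives at $\omega_{i,t+1}$. With $K=TE$, the quantity bounded by Tan et al. is

$$\mathrm{Err}_i=\frac1K\sum_{t=0}^{T-1}\sum_{e=0}^{E-1}\mathbb E\|\nabla\mathcal L_i(\omega_{i,t,e};C_t)\|^2 .$$

We use this quantity for FedProto. A general algorithm could make it small by never updating $C$, so for optimal complexity we require prototypes consistent with the returned models. Let

$$\mathcal G_i(\omega)=\nabla\mathcal L_i(\omega_i;C)\big|_{C=\bar C(\omega)}.$$

A random $\hat\omega$ is an **$\epsilon$-solution** if $\mathbb E\|\mathcal G_i(\hat\omega)\|^2\le\epsilon$ for every client $i$.

### 4.2 Local Model Update with Early Stopping

A nearly stationary client that keeps taking noisy steps disturbs the others, so we let it stop. Tests become rarer and more accurate as a round proceeds. This keeps both their expected cost and the total effect of false stops under control.

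> **Algorithm 1 (FedProto-ES).** Parameters: $T,E,B,\theta$. All coins come from a shared seed.
>
> For $t=0,\dots,T-1$, broadcast $C_t$ and mark every client active. Run passes $k=4,5,\dots$:
>
> 1. With probability $4/k$, each active client averages $kB$ fresh stochastic gradients. It becomes inactive if the squared norm of the average is at most $\theta$.
> 2. With probability $1/(E+1)$, end the round and set $C_{t+1}=\bar C(\omega_{t+1})$.
> 3. Otherwise each active client takes one SGD step of size $1/L_1$ with a fresh batch of size $B$.
>
> Return $\omega_t$ for $t$ uniform in $\{1,\dots,T\}$.

### 4.3 Convergence Analysis

Let $\mathcal K$ be a convex set containing all values of all local prototypes, with diameter at most $R\in(0,\infty]$. Unit-norm embeddings give $R=2$.

**Assumption 1 (Smoothness).** $\mathcal L_i(\cdot;C)$ is $L_1$-smooth whenever all $C^{(j)}\in\mathcal K$.

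**Assumption 2 (Noise).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Lipschitz prototypes).** Each $h_{ij}$ is differentiable and $L_2$-Lipschitz.

**Assumption 4 (Initial gap).** $u_i\ge0$ and $\mathcal L_i(\omega_{i,0};C_0)\le\Delta$.

Write $\mu=\lambda L_2^2$. We take $L_1\ge\mu$, enlarging $L_1$ if necessary. We do not assume bounded gradients.

**Theorem 1 (Convergence rate of FedProto for every $\lambda$).** *Let Assumptions 1–4 hold, let $\eta\le1/L_1$, and put $\rho=\frac{2\Delta}{\eta K}+L_1\eta\sigma^2$. For all $\lambda>0$, all $T,E$ and every client $i$,*

$$\mathrm{Err}_i\le\min\Big\{\frac{\rho}{q_i},\ 29\kappa\rho+8\lambda L_2R\sqrt{\kappa\rho}\Big\}.$$

The second bound replaces the constant $G$ in the floor of Tan et al. by a vanishing quantity, however small the client is. The first allows $R=\infty$ and uses smoothness only at the broadcast prototypes.

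**Corollary 1 (No error floor).** *With $\eta=\min\{1/L_1,\sqrt{2\Delta/(L_1\sigma^2K)}\}$, Theorem 1 holds with $\rho\le 2L_1\Delta/K+2\sigma\sqrt{2L_1\Delta/K}$. Hence, for fixed problem constants and finite $R$,*

$$\mathrm{Err}_i=O\big(\min\{q_i^{-1}K^{-1/2},\,K^{-1/4}\}\big).$$

**Theorem 2 (Tightness for FedProto).** *Let $\lambda=1/2$, $L_2=1$ and $R=2$. There are absolute constants $L_1,\Delta,c>0$ with the following property. For all $m\ge2$, $\sigma\ge0$, $T$, $E$ and $\eta\le1/(2E)$, some one-class instance with $q_i=1/m$ has a client whose squared gradient norm is at least $c\min\{m\rho,\sqrt\rho,1\}$ at every step of FedProto.*

Every step size gives $\rho\ge2\sigma\sqrt{2L_1\Delta/K}$. Thus, for fixed $E$ and $\sigma>0$, FedProto with the best step size in this range needs $\Theta(\min\{m^2\epsilon^{-2},\epsilon^{-4}\})$ steps. Algorithm 1 is faster. Define

$$\Lambda=\min\Big\{\frac1q,\ 1+\frac{\kappa\lambda L_2R}{\sqrt\epsilon}\Big\}.$$

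**Theorem 3 (Complexity of FedProto-ES).** *Let Assumptions 1–4 hold and $\epsilon\le L_1\Delta$. Set*

$$T=\Big\lceil\frac{64\kappa\mu\Delta}{\epsilon}\Big\rceil,\quad E=\Big\lceil\frac{800L_1\Delta\Lambda}{\epsilon T}\Big\rceil,\quad B=\Big\lceil1+\frac{160\kappa\sigma^2}{\epsilon}\Big\rceil,\quad\theta=\frac\epsilon{10}.$$

*Then Algorithm 1 returns an $\epsilon$-solution in $T$ rounds. The expected number of stochastic gradients computed by the busiest client is*

$$O\Big((\Lambda+\kappa)\,\frac{L_1\Delta}{\epsilon}\Big(1+\frac{\kappa\sigma^2}{\epsilon}\Big)\Big).$$

The number of rounds does not depend on $m$, $q$, $R$, $\sigma$ or $L_1$.

**Theorem 4 (Lower bound for all algorithms).** *There is an absolute constant $c>0$ with the following property. Let $\mu\le L_1$, $0<s\le1/2$ and $\epsilon\le c\min\{s\mu\Delta,(s\lambda L_2R)^2\}$. Suppose a randomized algorithm returns an $\epsilon$-solution on every one-class instance with two clients of weights $1-s$ and $s$, in every dimension. If it uses at most $\bar K<\infty$ queries and $\bar T$ rounds in expectation, then*

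$$\bar K\ge c\,\frac{L_1\Delta}{s\epsilon}\Big(1+\frac{\sigma^2}\epsilon\Big),\qquad \bar T\ge c\,\frac{s\mu\Delta}{\epsilon}.$$

Take $s=\max\{q,\sqrt{\epsilon/c}/(\lambda L_2R)\}$ for queries and $s=1/2$ for rounds. Comparing with Theorem 3 gives the following.

**Corollary 2 (Optimal complexity).** *Let $q\le1/2$ and $\sqrt\epsilon\le c'\min\{\lambda L_2R,\,L_2\Delta/R\}$ for a small absolute constant $c'$. Over one-class instances with all weights at least $q$, the optimal numbers of queries per client and of rounds are*

$$\Theta\Big(\min\Big\{\frac1q,\frac{\lambda L_2R}{\sqrt\epsilon}\Big\}\frac{L_1\Delta}{\epsilon}\Big(1+\frac{\sigma^2}{\epsilon}\Big)\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\lambda L_2^2\Delta}{\epsilon}\Big).$$

*Algorithm 1 attains both at once.*

Proofs are given in Appendices A and B.

## 5 Discussion

### 5.1 The Unsquared Distance

If the penalty is the unsquared norm, a floor is unavoidable for FedProto, and we can identify its order.

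**Proposition 1 (Floor for the unsquared distance).** *Let $\mathcal L_i$ be a nonnegative supervised loss plus the local average of $\lambda\|f_i(\omega_i;x)-C^{(y)}\|$, where each $f_i(\cdot;x)$ is $L_2$-Lipschitz. Suppose Assumptions 1 and 2 hold, the initial losses are at most $\Delta$, and $\eta\le1/L_1$. Then FedProto satisfies*

$$\mathrm{Err}_i\le2\rho+16\lambda^2L_2^2.$$

*Conversely, for all $\eta$ and $E$ there is a smooth noiseless instance with $\mathrm{Err}_i\ge\lambda^2L_2^2/72$ for every $T$.*

For this penalty, the admissible range therefore grows from $\lambda<\epsilon/(L_2G)$ to $\lambda=O(\sqrt\epsilon/L_2)$, and no further.

### 5.2 Scope

Like Tan et al., we assume full participation and exact local prototypes at the end of a round. We do not show that the dependence on $\kappa$ is optimal. Theorem 4 obtains the factor $1/q$ from unequal data shares. For exactly equal shares, our lower bound that grows with $m$ is Theorem 2, which concerns FedProto only.

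## 6 Conclusion

With the squared penalty, FedProto makes every client stationary at any fixed prototype weight. At a fixed round length, its worst-case cost over all numbers of clients is $\Theta(\epsilon^{-4})$ stochastic gradients per client. A local stopping test reduces this to $O(\epsilon^{-5/2})$ in $O(1/\epsilon)$ rounds, and no algorithm improves either exponent.

## Appendix A: Convergence Analysis

### A.1 Additional Notation

Let $\|C\|_\pi^2=\sum_j\pi_j\|C^{(j)}\|^2$ and $\delta_t=C_{t+1}-C_t$. Jensen's inequality and the definition of $\kappa$ give

$$\Big(\sum_jp_{ij}\|\delta_t^{(j)}\|\Big)^2\le\sum_jp_{ij}\|\delta_t^{(j)}\|^2\le\kappa\|\delta_t\|_\pi^2. \tag{2}$$

The change in client $i$'s loss caused by aggregation is

$$J_{i,t}=\mathcal L_i(\omega_{i,t+1};C_{t+1})-\mathcal L_i(\omega_{i,t+1};C_t).$$

Put $I_i=\sum_{t=0}^{T-2}\mathbb EJ_{i,t}$.

### A.2 Key Lemmas

**Lemma 1.** *Suppose that numbers $W_{i,t}\ge0$ and $\zeta\ge0$ satisfy, for all $i,t$,*

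$$\mathbb E\mathcal L_i(\omega_{i,t+1};C_t)\le\mathbb E\mathcal L_i(\omega_{i,t};C_t)-W_{i,t}+\zeta .$$

*Put $W_i=\sum_tW_{i,t}$ and $\Gamma=\Delta+T\zeta$. Then*

$$\sum_iq_iW_i+\lambda\sum_{t=0}^{T-1}\mathbb E\|\delta_t\|_\pi^2\le\Gamma, \tag{3}$$

*and, for finite $R$,*

$$W_i\le\Gamma+I_i\le\Gamma+2R\sqrt{\kappa\lambda(T-1)\Gamma}. \tag{4}$$

*Proof.* Let $\Phi(\omega,C)=\sum_iq_i\mathcal L_i(\omega_i;C)\ge0$. Expanding the squares around their weighted means gives

$$\Phi(\omega,C)=\Phi(\omega,\bar C(\omega))+\lambda\|C-\bar C(\omega)\|_\pi^2 .$$

Average the hypothesis with weights $q_i$, apply this identity at $(\omega_{t+1},C_t)$, and telescope. This proves (3).

Telescoping for client $i$ alone gives $W_i\le\Gamma+I_i$. All prototypes lie in $\mathcal K$, so by (2),

$$J_{i,t}\le2\lambda R\sum_jp_{ij}\|\delta^{(j)}_t\|\le2\lambda R\sqrt\kappa\,\|\delta_t\|_\pi.$$

Cauchy–Schwarz and (3) give (4). ∎

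**Lemma 2.** *Let $v=\sigma^2/B\le\theta/16$. Fix a client and a round of Algorithm 1, and condition on the start of the round. Let $S$ be the expected sum of the squared true gradient norms at the points from which the client steps. Then*

$$\mathbb E\mathcal L_i(\omega_{i,t+1};C_t)\le\mathcal L_i(\omega_{i,t};C_t)-\frac S{4L_1}+\frac{3v}{2L_1}, \tag{5}$$

$$\mathbb E\|\nabla\mathcal L_i(\omega_{i,t+1};C_t)\|^2\le2\theta+3v+\frac SE. \tag{6}$$

*Proof.* Let $A_k$ indicate that pass $k$ begins with the client active, and let $\gamma_k$ be its gradient norm at that time. The client steps in pass $k$ exactly when $A_{k+1}=1$. Hence $S=\mathbb E\sum_kA_{k+1}\gamma_k^2$.

Call pass $k$ *flat* if $\gamma_k^2\le\theta/4$. The error of a test in pass $k$ has second moment at most $v/k$. By Markov's inequality, a test in a flat pass fails with probability at most $4v/(k\theta)<1/2$. An active client therefore stops in a flat pass with probability at least $2/k$.

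Consider $Z_k=(k-1)A_k\ge0$, with $Z_4=3$. In a flat pass, the conditional expectation of $Z_{k+1}$ is at most $k(1-2/k)A_k=Z_k-A_k$. In any pass, $Z_{k+1}\le Z_k+A_{k+1}$. Summing over passes shows that the expected number of flat steps is at most $3$ plus the expected number of other steps. The latter is at most $4S/\theta$. So the expected number of steps is at most $3+8S/\theta$.

By smoothness, each step changes the loss by at most $(v-\gamma_k^2)/(2L_1)$ in conditional expectation. The loss is nonnegative and the expected number of steps is at most $E$, so $S$ is finite. Summing and applying Fatou's lemma, the expected change over the round is at most

$$\frac{v(3+8S/\theta)-S}{2L_1}.$$

Since $8v/\theta\le1/2$, this proves (5).

If the client stops at a test, its final squared gradient norm is at most $2\theta$ plus twice the squared test error. This case contributes at most

$$2\theta+2\sum_{k\ge4}\frac4k\cdot\frac vk\le2\theta+3v$$

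to (6). If the client is active at the coin in line 2, the round ends with $1/E$ times the probability that a step is taken. The case of ending while active therefore contributes $S/E$. ∎

### A.3 Completing the Proof of Theorem 1 and Corollary 1

By smoothness and $\eta\le1/L_1$, an SGD step changes the loss by at most $-\frac\eta2\|\nabla\mathcal L_i\|^2+\frac12L_1\eta^2\sigma^2$ in conditional expectation. Lemma 1 applies with

$$W_i=\tfrac12\eta K\,\mathrm{Err}_i,\qquad\zeta=\tfrac12L_1\eta^2\sigma^2E,\qquad\Gamma=\tfrac12\eta K\rho .$$

Thus (3) gives $\sum_iq_i\mathrm{Err}_i\le\rho$. This proves the first bound and shows that $W_i$ is finite.

Now let $R<\infty$. If $\mu\eta E\ge1$, then $T\le\mu\eta K$, and (4) gives $\mathrm{Err}_i\le\rho+2\sqrt2\,\lambda L_2R\sqrt{\kappa\rho}$.

Suppose instead that $\mu\eta E<1$. Fix a round, omit its index, and write $h_j,h_j'$ for client $i$'s prototypes at its start and end. Then

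$$J_{i,t}=\lambda\sum_jp_{ij}\Big(\|\delta^{(j)}\|^2+2\langle h_j-h'_j,\delta^{(j)}\rangle\Big)+2\lambda\sum_jp_{ij}\langle C^{(j)}-h_j,\delta^{(j)}\rangle. \tag{7}$$

*The first sum.* By Young's inequality and (2), it is at most $9\kappa\lambda\|\delta\|_\pi^2+\frac\mu8\|\omega_{i,t+1}-\omega_{i,t}\|^2$. Separating the true gradients from the martingale noise gives

$$\mu\sum_t\mathbb E\|\omega_{i,t+1}-\omega_{i,t}\|^2\le2\mu\eta^2EK\,\mathrm{Err}_i+2\mu\eta^2\sigma^2K\le4W_i+4\Gamma .$$

By (3), the first sum contributes at most $9\kappa\Gamma+(W_i+\Gamma)/2$ to $I_i$.

*The second sum.* It equals $\sum_kq_k[F_k(\omega_{k,t+1})-F_k(\omega_{k,t})]$, where

$$F_k(w)=2\lambda\sum_jp_{kj}\frac{p_{ij}}{\pi_j}\langle C^{(j)}-h_j,h_{kj}(w)\rangle$$

is determined at the start of the round. Let

$$\tilde C^{(j)}=C^{(j)}+\frac{p_{ij}}{\kappa\pi_j}(h_j-C^{(j)})\in\mathcal K.$$

Up to an additive constant, $F_k=\kappa[\mathcal L_k(\cdot;\tilde C)-\mathcal L_k(\cdot;C)]$, so $F_k$ is $2\kappa L_1$-smooth. It is also $2\lambda L_2R\vartheta_k$-Lipschitz, where $\vartheta_k=\sum_jp_{kj}p_{ij}/\pi_j$. Since $\vartheta_k\le\kappa$ and $\sum_kq_k\vartheta_k=1$, we have $\sum_kq_k\vartheta_k^2\le\kappa$.

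The noise has mean zero, so one step of client $k$ raises $F_k$ in conditional expectation by at most

$$2\lambda L_2R\,\vartheta_k\eta\|\nabla\mathcal L_k\|+\kappa L_1\eta^2\big(\|\nabla\mathcal L_k\|^2+\sigma^2\big).$$

Sum over steps and average over $k$. By Cauchy–Schwarz and $\sum_kq_k\mathrm{Err}_k\le\rho$, the second sum contributes at most $2\lambda L_2R\,\eta K\sqrt{\kappa\rho}+4\kappa\Gamma$ to $I_i$.

Substituting both estimates into $W_i\le\Gamma+I_i$ and using $\kappa\ge1$ gives

$$W_i\le29\kappa\Gamma+4\lambda L_2R\,\eta K\sqrt{\kappa\rho}.$$

Multiplying by $2/(\eta K)$ proves Theorem 1. Corollary 1 follows by substituting $\eta$. ∎

### A.4 Completing the Proof of Theorem 3

We have $v\le\epsilon/(160\kappa)\le\theta/16$. By (5), Lemma 1 applies with $W_{i,t}=\mathbb ES/(4L_1)$ and $\zeta=3v/(2L_1)$. Since $T\le65\kappa L_1\Delta/\epsilon$, we get $\Gamma\le2\Delta$. Using $T-1\le64\kappa\mu\Delta/\epsilon$ in (4), together with (3), gives

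$$W_i\le2\Delta\min\Big\{\frac1{q_i},\,1+\frac{\sqrt{128}\,\kappa\lambda L_2R}{\sqrt\epsilon}\Big\}\le23\Delta\Lambda .$$

By Assumption 3 and (2), replacing $C_t$ by $C_{t+1}$ changes $\nabla\mathcal L_i$ by at most $2\lambda L_2\sqrt\kappa\|\delta_t\|_\pi$. Averaging (6) over rounds and using (3),

$$\mathbb E\|\mathcal G_i(\hat\omega)\|^2\le4\theta+6v+\frac{8L_1W_i}{TE}+\frac{8\kappa\mu\Gamma}{T}\le(0.4+0.04+0.23+0.25)\,\epsilon\le\epsilon .$$

The coins are shared, so no client computes more than one that is always active. Such a client makes $E+1$ passes per round in expectation, at expected cost at most $5B$ each. The total $5BT(E+1)$ has the stated order. ∎

### A.5 Completing the Proof of Proposition 1

The penalty is $\lambda L_2$-Lipschitz in $\omega_i$ for every $C$. Hence $\nabla\mathcal L_i(\cdot;C_t)$ and $\nabla\mathcal L_i(\cdot;C_0)$ differ by at most $2\lambda L_2$. Write $\gamma=\|\nabla\mathcal L_i(\omega_{i,t,e};C_t)\|$. One step changes the fixed function $\mathcal L_i(\cdot;C_0)$ in conditional expectation by at most

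$$-\tfrac\eta2\gamma^2+2\eta\lambda L_2\gamma+\tfrac12L_1\eta^2\sigma^2\le-\tfrac\eta4\gamma^2+4\eta\lambda^2L_2^2+\tfrac12L_1\eta^2\sigma^2 .$$

Telescoping proves the upper bound.

For the converse, take one client, one class, zero supervised loss and $f(\omega;x)=x+(L_2\omega,0)$. Let the samples be $(-r,-r)$, $(-r,-r)$ and $(2r,2r)$, with $r=\max\{1,2\eta E\mu\}$. Then $C_t=(L_2\omega_t,0)$, and the loss is $\mu/r$-smooth for every $C$ on the horizontal axis.

At the start of each round the derivative is $-\lambda L_2/(3\sqrt2)$. Each step multiplies it by at least $1-1/(2E)$, so it retains half its size throughout the round. ∎

## Appendix B: Lower Bounds

### B.1 Additional Notation

All constants in $O(\cdot)$ are absolute. Fix two smooth nondecreasing functions:

- a *gate* $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\psi'\le2$;
- a *ramp* $\varphi$, with $0\le\varphi\le30$, $\varphi'=5$ on $[-1,3]$, and $\varphi'$ compactly supported.

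We will repeatedly use

$$t\ge\varphi'(t)-1\ \Longrightarrow\ t>3. \tag{8}$$

Indeed, the hypothesis gives $t\ge-1$, and on $[-1,3]$ it would give $t\ge4$.

Fix a smooth concave function $\tau$ with $\tau(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. Put $\Pi_r(v)=r\,\tau(\|v\|/r)\,v/\|v\|$. This map is $1$-Lipschitz and is the identity on the ball of radius $r$. It satisfies $\|\Pi_r(v)\|\le\min\{\|v\|,2r\}$ and has second derivative $O(1/r)$.

**The construction for Theorem 4.** Fix integers $n,M\ge1$ and a large dimension $d$. Client 1 owns $x_1=(z,b)$ and client 2 owns $x_2=(a,w,y)$. Each of these five blocks lies in $\mathbb R^d$. We use the *names*

$$z_0,\qquad z_k,\ b_k,\ a_k,\ w_k,\ y_{k,l}\quad(1\le k\le n,\ 1\le l\le2M).$$

A uniformly random injection assigns each name a position in $\{1,\dots,d\}$. The name then denotes that coordinate of its block.

In stage $k$, client 1 sends a request that raises $a_k$. Client 2 must then traverse the chain $y_{k,\cdot}$ and raise $w_k$. Its reply reveals $b_k$, which lets client 1 find $z_k$ and begin the next stage.

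Let $\alpha=10^4$, $r_0=20\alpha$ and $Y_{k,l}=\sqrt M\,y_{k,l}$. Define

$$P_k=\frac1M\Big[\varphi(Y_{k,1})+\sum_{l=2}^{2M}\psi(Y_{k,l-1})\varphi(Y_{k,l})\Big],\qquad Q_k=\psi\Big(\frac1M\sum_{l=1}^{2M}\psi(Y_{k,l})\Big),$$

$$U=\varphi(z_0)+\sum_{k=1}^n\big[\psi(b_k/20)\varphi(z_k)+\psi(z_k)\varphi(z_{k-1})\big]+r_0^2\sum_{k=0}^n\psi(z_k-1),$$

$$V=\sum_{k=1}^n\psi(a_k/\alpha)\big[P_k+Q_k\varphi(w_k)\big].$$

The vectors $\mathrm{req},\mathrm{rep}\in\mathbb R^d$ have the following entries at the positions of $a_k$ and $b_k$, respectively, and zeros elsewhere:

$$\mathrm{req}_k=6\alpha\,[\psi(z_{k-1}-1)-\psi(z_k-1)],\qquad\mathrm{rep}_k=60\,\psi(a_k/\alpha)\psi(w_k).$$

Set $H_1=(\Pi_{r_0}(\mathrm{req}),\Pi_{r_0}(b))$ and $H_2=(\Pi_{r_0}(a),\Pi_{r_0}(\mathrm{rep}))$.

Both $P_k$ and the average inside $Q_k$ have partial derivatives $O(M^{-1/2})$ and tridiagonal Hessians with bounded entries. The summands of $V$ use disjoint variables, as do the entries of $\mathrm{rep}$. Each variable occurs in boundedly many summands of $U$ and $\mathrm{req}$. Consequently $U,V$ have gradients $O(\sqrt n)$ and Hessians $O(1)$ in operator norm. The maps $H_1,H_2$ and their first two derivatives are $O(1)$.

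Choose an absolute $c_0\ge1$ with $\|\nabla(U+V+\langle H_1,H_2\rangle)\|\le c_0\sqrt n$, and let $r_1=c_0\sqrt n+1$. From now on, evaluate $U,V,H_1,H_2$ after applying $\Pi_{r_1}$ to each of the five blocks separately. The derivative bounds persist because $\sqrt n/r_1\le1$. Moreover,

$$0\le U=O(n),\qquad 0\le V\le90\|a\|^2/\alpha^2,\qquad H_1(0)=H_2(0)=0,$$

and $H_2$ does not depend on $y$. Finally, put

$$\Psi=\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2-U-V-\langle H_1,H_2\rangle .$$

### B.2 Key Lemma

**Lemma 3.** *Let $\delta=1/200$. If $\|\nabla_{z,b}\Psi\|\le\delta$, $\|\nabla_{a,w}\Psi\|\le\delta$ and $\|\nabla_y\Psi\|\le\delta/\sqrt M$, then every block has norm below $r_1$, and $z_n\ge2$.*

*Proof.* Each block has norm at most $\delta+c_0\sqrt n<r_1$. Thus the maps $\Pi_{r_1}$ are locally the identity. Suppose for contradiction that $z_n<2$.

*Step 1: some request is large.* We have

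$$|\partial_{z_k}\langle H_1,H_2\rangle|\le2r_0\cdot6\sqrt2\,\alpha\,\psi'(z_k-1)\le r_0^2\psi'(z_k-1).$$

The last sum in $U$ offsets this, and every summand of $U$ is nondecreasing in each variable. Therefore $z_k\ge\varphi'(z_k)-\delta$ whenever $k=0$, $z_{k+1}\ge2$ or $b_k\ge40$. By (8), $z_k>3$ in each of these cases.

Let $k^*<n$ be the largest index with $z_{k^*}\ge2$. By downward induction, $z_k>3$ for $k<k^*$. So $\psi(z_k-1)$ equals $1$ for $k=0$ and for $k<k^*$, and equals $0$ for $k>k^*$. Hence $\mathrm{req}$ is nonnegative, with at most two nonzero entries, and these sum to $6\alpha$. Fix $k$ with $\mathrm{req}_k\ge3\alpha$.

*Step 2: the maps $\Pi_{r_0}$ are locally the identity.* For each $j$,

$$|\partial_{a_j}V|\le(180/\alpha)\mathbf 1\{a_j>\alpha\},\qquad|\partial_{b_j}U|\le3\cdot\mathbf 1\{b_j>20\}.$$

Thus $\|\nabla_aV\|\le\|a\|/2$ and $\|\nabla_bU\|\le\|b\|/2$. Also,

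$$\|\nabla_a\langle H_1,H_2\rangle\|\le6\alpha+2r_0\cdot120/\alpha=6\alpha+4800 .$$

It follows that $\|a\|\le2(\delta+6\alpha+4800)\le14\alpha$. At most $196$ coordinates of $a$ exceed $\alpha$, so $\|\mathrm{rep}\|\le840$. In turn, $\|b\|\le2(\delta+840)$. All four arguments of $\Pi_{r_0}$ therefore have norm below $r_0$, and locally

$$\langle H_1,H_2\rangle=\sum_j(\mathrm{req}_j\,a_j+b_j\,\mathrm{rep}_j).$$

*Step 3: the request is answered.* All partial derivatives of $U$ and $V$ are nonnegative. The conditions on $b_k$ and $a_k$ give

$$b_k\ge\mathrm{rep}_k-\delta\ge-\delta,\qquad a_k\ge3\alpha-\delta-120\delta/\alpha\ge2\alpha .$$

So $\psi(a_k/\alpha)=1$. The condition on $y$ now gives $Y_{k,1}\ge\varphi'(Y_{k,1})-\delta$ and, for $l\ge2$,

$$Y_{k,l}\ge\psi(Y_{k,l-1})\varphi'(Y_{k,l})-\delta.$$

By (8) and induction, every $Y_{k,l}$ exceeds $3$. Hence $Q_k=1$.

The condition on $w_k$ gives $w_k\ge\varphi'(w_k)-121\delta$, so $w_k>3$. Then $\mathrm{rep}_k=60$ and $b_k\ge40$. By Step 1, $z_k>3$. This forces $\mathrm{req}_k\le0$, a contradiction. ∎

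### B.3 Completing the Proof of Theorem 2

Put

$$g^2=\min\Big\{\frac1{64},\ \max\Big\{\frac1{\eta K},\eta\sigma^2\Big\}\Big\},\qquad s=\frac{\lceil gm\rceil}m,\qquad\gamma_1=\frac gs .$$

Then $g\le s\le1/2$ and $s\le2\max\{g,1/m\}$.

*A rotating trajectory.* Every client has a scalar parameter $x$, starting at $0$, and $\mathcal K$ is the unit disc. There are two types of clients.

- The $(1-s)m$ *leaders* have prototype $(-\sin\gamma_1x,\cos\gamma_1x)$. Provisionally, their loss is $u(x)=-2gx$.
- The $sm$ *followers* have prototype $(\cos\gamma_2x,\sin\gamma_2x)$, where $0<\gamma_2\le1$, and loss $u=0$.

Use exact gradients for now. Since $C_0=(s,1-s)$, the initial derivatives of the two local losses are $-g$ and $-(1-s)\gamma_2$. Both losses are $1$-smooth, so a step multiplies each derivative by a factor in $[1-\eta,1+\eta]$. As $\eta E\le1/2$, both stay within a factor $2$ of their initial values during the first round.

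In this round, the leaders' prototype turns by an angle within a factor $2$ of $\eta Eg\gamma_1$, independently of $\gamma_2$. The followers' prototype turns by an angle within a factor $2$ of $\eta E(1-s)\gamma_2^2$, continuously in $\gamma_2$. By the intermediate value theorem, the angles agree for some $\gamma_2$ with

$$g\gamma_1/4\le(1-s)\gamma_2^2\le4g\gamma_1 .$$

This whole range satisfies $\gamma_2^2\le8g\le1$.

After one round the configuration is a rotation of the initial one, so all rounds have the same gradients. At every step a follower's squared gradient is at least

$$\frac{(1-s)^2\gamma_2^2}4\ge\frac{g^2}{32s}\ge\frac1{64}\min\{g,mg^2\}. \tag{9}$$

*Making the leaders' loss nonnegative.* Let $t_k$ be the value of $2gx$ for a leader after $k$ steps. Put $d_k=t_k-t_{k-1}$, so that $0<d_k\le4\eta g^2\le1$. Choose a smooth $\chi$ with $\chi(t)=-t$ for $t\le t_K$, with $\chi(t)\ge-\min\{t,t_K+1\}$, and with $\chi''=O(1)$.

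If $g^2\le1/(\eta K)$, then $t_K\le4$. The loss $u=5+\chi(2gx)$ is then nonnegative and gives the same trajectory.

Otherwise $g^2\le\eta\sigma^2$. Give each leader extra parameters $v\in\mathbb R^K$, starting at $0$. With $\bar\psi=1-\psi$, set

$$u(x,v)=5+\chi(2gx)+\sum_{k=1}^Kd_k\Big[1-\bar\psi(2gx-t_k)\,\bar\psi\Big(\frac{3|v_k|}{\eta\sigma}\Big)\Big].$$

The oracle adds noise $\pm\sigma$, with equal probabilities, to the first zero coordinate of $v$, if there is one.

We claim that after $n$ steps $2gx=t_n$, $|v_k|=\eta\sigma$ for $k\le n$, and $v_k=0$ for $k>n$. Near such a point every bracket is constant, so $\nabla u=(-2g,0)$. The claim follows by induction, and the prototypes move as before.

For any $t=2gx$, the sum in $u$ is at least $\sum_{k:\,t_k\le t-2}d_k\ge\min\{t-3,t_K\}$. Hence $u\ge0$.

To check smoothness, note that the indices with $1\le t-t_k\le2$ have $\sum d_k\le2$, and that $d_k/(\eta\sigma)^2\le4$. Thus $\partial_x^2u=O(1)$, and the Hessian in $v$ is diagonal with bounded entries. The vector of mixed derivatives has squared norm $O(\sum d_k^2/(\eta\sigma)^2)=O(1)$, where the sum is over those same indices.

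In both cases the assumptions hold with $\Delta=7$ and an absolute $L_1$. Then $g^2=\Theta(\min\{1,\rho\})$, and (9) proves the theorem. ∎

### B.4 Completing the Proof of Theorem 4

*Scaling.* Choose absolute constants in this order: $A$ large, $c_1$ large, $c_2$ small. With $\delta=1/200$, put

$$\mathcal E=\frac{8\epsilon}{c_2^2\delta^2\mu s^2},\qquad n=\Big\lfloor\frac{\Delta}{c_1s\mathcal E}\Big\rfloor,\qquad M=\Big\lfloor\frac{L_1}{4\mu s^2}\Big\rfloor .$$

For small $c$, the hypotheses give $n,M\ge1$. Therefore

$$n=\Omega(s\mu\Delta/\epsilon),\qquad nM=\Omega\big(L_1\Delta/(s\epsilon)\big). \tag{10}$$

The model parameters start at $0$. The blocks $z,b,a,w$ are the corresponding parameters multiplied by $c_2\sqrt{\mu/\mathcal E}$. For the block $y$, the multiplier is $c_2\sqrt{L_1/\mathcal E}$. Give the clients weights $1-s$ and $s$, and define

$$h_1=A\sqrt{\frac{\mathcal E}{2\lambda}}\,H_1,\qquad u_1=s\Big[\mathcal E\big(\tfrac12\|x_1\|^2-U+c_1n\big)-\lambda\|h_1\|^2\Big],$$

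$$h_2=\frac1A\sqrt{\frac{\mathcal E}{2\lambda}}\,H_2,\qquad u_2=(1-s)\Big[\mathcal E\big(\tfrac12\|x_2\|^2-V\big)-\lambda\|h_2\|^2\Big].$$

We verify the assumptions other than the noise bound.

- Since $\|H_2\|=O(\|x_2\|)$, a large $A$ makes $u_2\ge0$. A large $c_1$ then makes $u_1\ge0$.
- We have $C_0=0$. The initial losses are at most $c_1sn\mathcal E\le\Delta$ for client 1 and zero for client 2.
- The prototypes lie in a centered ball $\mathcal K$ of diameter $O(\sqrt{\mathcal E/\lambda})=O(\sqrt\epsilon/(s\lambda L_2))$. This is at most $R$ for small $c$.
- The prototypes do not depend on $y$, so they are $O(c_2L_2)$-Lipschitz in the parameters.
- For $C\in\mathcal K$, the Hessian of $\mathcal L_i(\cdot;C)$ is $O(\mathcal E)$ in $x_i$, and hence $O(c_2^2L_1)$ in the parameters.

Thus Assumptions 1, 3 and 4 hold for small $c_2$.

Since $h_1-\bar C=s(h_1-h_2)$ and $h_2-\bar C=(1-s)(h_2-h_1)$, differentiation gives

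$$\mathcal G_1=s\mathcal E\,\nabla_{\omega_1}\Psi,\qquad\mathcal G_2=(1-s)\mathcal E\,\nabla_{\omega_2}\Psi .$$

Suppose both $\|\mathcal G_i\|^2\le8\epsilon$. Then

$$\|\nabla_{z,b}\Psi\|\le\delta,\qquad\|\nabla_{a,w}\Psi\|\le2s\delta\le\delta,\qquad\|\nabla_y\Psi\|\le2s\delta\sqrt{\mu/L_1}\le\delta/\sqrt M.$$

By Markov's inequality, the output therefore satisfies the conclusion of Lemma 3 with probability at least $3/4$.

*Levels.* Order the names as $z_0$, followed by stages $k=1,\dots,n$, where stage $k$ is

$$a_k,\quad y_{k,1},\ \dots,\ y_{k,M},\quad\{y_{k,M+1},\dots,y_{k,2M}\},\quad w_k,\quad b_k,\quad z_k .$$

Each item is one *level*, numbered from $1$, and the set in braces counts as one item. Call the $nM$ levels $y_{k,l}$ with $l\le M$ *slow*.

A *term* is a summand of $U$, $V$, $\mathrm{req}$ or $\mathrm{rep}$, with $P_k$ and the square brackets expanded. Its level is the highest level of a name it involves. For this purpose, the summands of $\mathrm{req}_k$ involve $a_k$, and $\mathrm{rep}_k$ involves $b_k$.

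A query *touches* a name if the querying client owns it and its coordinate, after $\Pi_{r_1}$, is at least $M^{-1/2}$. We have the following property.

> (P) A term of level $\ell\ge2$ vanishes near every query of its owner that touches no name of level $\ell-1$ or $\ell$.

For the term containing $Q_k$, this holds because the average inside $Q_k$ is locally at most $1$ unless a name in braces is touched. Every other such term has a gate on a name of level $\ell-1$ or $\ell$ as a factor.

*The oracle.* Draw an independent $\xi\sim\mathrm{Bernoulli}(p)$ for every query. Suppose client 2 makes a query whose highest touched level is $\ell$, and that level $\ell+1$ is slow. In the returned gradient, multiply the contribution of the unique term of level $\ell+1$ by $\xi/p$. Return everything else exactly.

This oracle is unbiased. The affected term has gradient $O(M^{-1/2})$ in $x_2$, so its contribution to $\nabla u_2$ has squared norm $O(L_1\mathcal E/M)\le c_3\epsilon$, for an absolute $c_3$. Choosing $1/p=1+\sigma^2/(c_3\epsilon)$ gives Assumption 2.

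*A simulation for queries.* List the queries of both clients in an order consistent with the execution. Keep a counter $\ell$, initially $0$. Call a query *lucky* if it touches a name above the current counter.

At each query, raise the counter by one, unless it is at the last level, or level $\ell+1$ is slow and $\xi=0$. Then answer as if the query were not lucky, using only terms up to the new counter.

For a query that is not lucky, this is the true answer. Indeed, terms of level at least $\ell+2$ vanish by (P). If level $\ell+1$ is slow and $\xi=0$, its term belongs to the other client, vanishes by (P), or is multiplied by zero. Given all coins, each simulated query depends only on the positions of the levels up to the current counter.

*A simulation for rounds.* Number the rounds from $1$. In round $t<n$, call a query lucky if it touches a name of a stage beyond $t$. Answer as if it were not lucky, using only terms up to the level of $a_{t+1}$.

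Every omitted term has a gate on one of its owner's names in a stage beyond $t$. So the answers are again correct until a lucky query occurs. Given all coins, client 2's simulated queries in round $t$ depend only on positions through stage $t$. Those of client 1 may also depend on the position of $a_{t+1}$, but client 1 does not own that name.

*Lucky queries are unlikely.* Let $N_0$ be the number of names. After $\Pi_{r_1}$, each block has at most $4r_1^2M$ coordinates of size at least $M^{-1/2}$. Given the positions on which a simulated query depends, each remaining name is uniform over at least $d-N_0$ positions. Hence the query is lucky with probability at most

$$\frac{4r_1^2MN_0}{d-N_0}.$$

Treat client 1's output as a further query, made after the last query or at the end of the last round. Take a union bound over the first $8\bar K+1$ queries of the first simulation. In the second, take that many for each client in each round $t<n$, together with the possible outputs. For large $d$, the total probability of a lucky query is at most $1/8$.

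*Conclusion.* By Markov's inequality, the algorithm makes at most $8\bar K$ queries with probability at least $7/8$. So, with probability at least $1/2$, it stays within this budget, none of the queries above is lucky, and its output touches $z_n$.

On this event, the counter has passed all $nM$ slow levels. Thus at least $nM$ of the first $8\bar K$ coins $\xi$ equal one, and taking expectations gives $8\bar Kp\ge nM/2$. On the same event, the second simulation shows that at least $n$ rounds were used, so $\bar T\ge n/2$. Substituting (10) and the value of $p$ proves both bounds. ∎
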